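# The Price of Fixed Association in the Stochastic Power Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic power cover problem on the plane, a sensor of radius $r$ consumes power proportional to $r^\alpha$, and a user may be served by a different sensor in every scenario. We ask what happens when each of the $n$ users must be associated with one sensor in advance, so that only the radii react to the scenario. The answer changes at $\alpha=2$. For $\alpha\ge2$, the worst-case loss in expected power is $\Theta(\alpha^{1/4})$, and the best fixed association can be approximated within an absolute constant. For every fixed $1\le\alpha<2$, the worst-case loss is $\Theta(n^{(2-\alpha)/(4-\alpha)})$, and approximating the best fixed association within any constant is NP-hard. Both upper bounds on the loss are attained by polynomial-time rules that never look at the scenarios.

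**Keywords:** Power cover · Stochastic optimization · Universal approximation · Hardness of approximation

## 1 Introduction

An instance of the minimum power cover (MPC) problem consists of a set $U$ of $n$ users and a set $S$ of $m$ sensors on the plane. A sensor $s$ with radius $r(s)$ covers the disk $B(s,r(s))$ and consumes power

$$p(s)=c\cdot r(s)^\alpha,$$

where $c>0$ and $\alpha\ge1$ is the attenuation coefficient. All users must be covered with minimum total power. The problem is NP-hard for $\alpha>1$ [2]. For fixed $\alpha$, Charikar and Panigrahy [3] obtained a constant ratio and Bilò et al. [4] obtained a PTAS. Dai et al. [5] obtained the ratio $O(\alpha)$ for the partial cover variant.

Cao [1] introduced the two-stage stochastic power cover (SPC) problem, in the framework of Ravi and Sinha [6], and presented a primal-dual $O(\alpha)$-approximation. A randomized constant ratio for SPC also follows by combining the rounding of Shmoys and Swamy [7] with the weighted disk cover algorithm of Chan et al. [8].

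The second stage of SPC makes two decisions: it sets the radii, and it chooses which sensor serves each user. In a wireless network these are different operations. Power control is local to a sensor, whereas a handover needs coordination between sensors. It is therefore natural to ask how much is lost if handovers are forbidden. The obvious rule, associating each user with its nearest sensor, can lose a factor $\Omega(n)$. To see this, place the sensors on a circle and the users at the same angles on a tiny concentric circle.

Fixing the server of each element in advance is the subject of universal optimization. For general set cover, Jia et al. [9] proved that the worst-case loss lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. Grandoni et al. [10] obtained much better guarantees, including for a disk covering problem, when elements appear independently. For an arbitrary list of scenarios, Adamczyk et al. [11] approximated the best universal map within $O(\log n)$. This gives the same ratio for our problem when no power is bought in the first stage. To our knowledge, the general bounds of [9,11] are the best available for power cover with arbitrary scenarios.

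We study SPC with fixed association (FA-SPC), determine its loss relative to SPC up to constant factors, and decide when it has a constant-factor approximation.

| | fixed $1\le\alpha<2$ | $\alpha\ge2$ |
|---|---|---|
| Worst-case loss relative to SPC | $\Theta\big(n^{(2-\alpha)/(4-\alpha)}\big)$ (Theorem 3) | $\Theta(\alpha^{1/4})$ (Theorem 1) |
| Approximating FA-SPC | no constant unless P = NP (Theorem 4) | absolute constant (Theorem 2) |

In particular, for $\alpha\ge2$ a solution with no handovers at all comes within $O(\alpha^{1/4})$ of the SPC optimum, compared with the guarantee $O(\alpha)$ of [1], which uses them.

Our main tool replaces the disks by a family of *tiles* in which every user lies in only a constant number of sets. Several ingredients are borrowed. We use Whitney squares and well-separated pairs [14], and a counting argument in the spirit of Dudley's approximation of convex curves [13]. The rule that divides cost by the square root of size, and the lower bounds that play singletons against the whole set, adapt ideas of [9]. An area argument for $\alpha\ge2$ was used by de Berg et al. [12] for online broadcasting.

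Section 2 defines the problem and constructs the tiles. Section 3 treats $\alpha\ge2$, Section 4 treats $1\le\alpha<2$, and Section 5 concludes.

## 2 Stochastic Power Cover Problem with Fixed Association

As in [1], we are given $U$, $S$, a first-stage set $U_0\subseteq U$ with coefficient $c_0$, and $k$ scenarios. Scenario $j$ has a user set $U_j\subseteq U$, a probability $p_j$ and a coefficient $c_j$. An *association* is a map $\varphi:U\to S$. For $A\subseteq U$, let

$$P_\varphi(A)=\sum_{s\in S}\max\{|u-s|^\alpha: u\in A,\ \varphi(u)=s\},\qquad \mathrm{opt}(A)=\min_\varphi P_\varphi(A),$$

where an empty maximum is $0$. Both functions are monotone and subadditive. Let $X\subseteq U_0$ be the set of users served in the first stage. The optimal values of SPC and FA-SPC are

$$OPT=\min_X\Big(c_0\,\mathrm{opt}(X)+\sum_{j=1}^kp_jc_j\,\mathrm{opt}(U_j\setminus X)\Big),$$

$$OPT_{\rm fix}=\min_{\varphi,X}\Big(c_0P_\varphi(X)+\sum_{j=1}^kp_jc_jP_\varphi(U_j\setminus X)\Big).$$

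The *loss* of an instance is $OPT_{\rm fix}/OPT$. We say that $\varphi$ has *stretch* $K$ if $P_\varphi(U\cap B(s,r))\le Kr^\alpha$ for all $s\in S$ and $r\ge0$. Our algorithms use exact real arithmetic.

**Lemma 1.** *Given an association of stretch $K$, one can compute in polynomial time an FA-SPC solution of value at most $K\cdot OPT$.*

*Proof.* Subadditivity gives $P_\varphi(A)\le K\,\mathrm{opt}(A)$ for all $A$, so the best $X$ for $\varphi$ has value at most $K\cdot OPT$. For fixed $\varphi$, the objective separates over the sensors. At a sensor $s$, it is optimal to put into $X$ all users of $U_0\cap\varphi^{-1}(s)$ up to some distance. This leaves at most $n+1$ choices per sensor. ∎

All our lower bounds use $c_0=c_1=\dots=c_k=1$. By subadditivity, $X=\emptyset$ is then optimal in both problems, whatever $U_0$ is. In these constructions we give the scenarios positive weights, which become probabilities after normalization.

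Let $\rho(v)$ be the distance from a point $v$ to $S$. A user with $\rho(u)=0$ can be served for free, so we assume $\rho(u)>0$ for all users.

**In the rest of this section and in Section 3, $\alpha\ge2$, $\varepsilon=1/\alpha$, and all hidden constants are absolute.**

**Pairs.** For a user $u$, let $\sigma$ be the power of two with $20\sigma\le\rho(u)<40\sigma$. Let $Q(u)$ be the half-open dyadic square of side $\sigma$ containing $u$. Put $U_Q=\{u:Q(u)=Q\}$, and call $Q$ *active* if $U_Q\neq\emptyset$.

A *pair* $(Q,Q')$ consists of an active square $Q$ and a dyadic square $Q'$ of the same side $\sigma$, such that $Q'$ contains a sensor and the centers are at distance at most $82\sigma$. Each $Q$ belongs to at most $f=165^2$ pairs. The distance between the centers is at least $(20-\sqrt2)\sigma>16\sigma$.

When working in one pair, we scale so that $\sigma=1$ and write $G=S\cap Q'$. We use orthonormal coordinates $(v_1,v_2)$ whose second axis points from the center of $Q'$ to the center of $Q$. Then, for some $D\ge16$,

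$$v-t=(0,D)+e\quad\text{with }|e|\le\sqrt2,\qquad\text{for all }v\in Q,\ t\in Q'.\tag{1}$$

**Layers.** For $u\in U_Q$, let $t(u)$ be a nearest sensor in $G$, and let $d(u)=|u-t(u)|\in[20,84]$. For integers $h\in[399\alpha,7056\alpha]$, define

$$Z_h=\{u\in U_Q: h\varepsilon\le d(u)^2<(h+1)\varepsilon\},\qquad w_h=\sigma^\alpha\big((h+5)\varepsilon\big)^{\alpha/2}.$$

These layers partition $U_Q$. The inequality $1+x\le e^x$ and Bernoulli's inequality give

$$w_h\le2\sigma^\alpha(h\varepsilon)^{\alpha/2},\qquad w_{h+1}\ge q\,w_h,\quad\text{where } q=1+1/15000.\tag{2}$$

**Tiles.** A set $A\subseteq Z_h$ is *$b$-served* if some $t\in G$ satisfies $|u-t|^2\le(h+b)\varepsilon$ for all $u\in A$. Singletons are $1$-served. Sort $Z_h$ by first coordinate, breaking ties arbitrarily, and repeatedly cut off the longest $5$-served prefix. The resulting sets are the *tiles*.

A tile $T\subseteq Z_h$ has weight $w(T)=w_h$ and a *host* $s(T)$ that $5$-serves it. Thus $|u-s(T)|^\alpha\le w(T)$ for all $u\in T$. Tiles of different pairs are regarded as different. Every user lies in at most $f$ tiles.

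**Lemma 2.** *Let $x,y\in Z_h$.*

*(i) We have $|x_2-y_2|\le(|x_1-y_1|+\varepsilon)/10$.*

*(ii) For $t,t'\in G$, put $a=t'-t$ and $L(v)=|v-t|^2-|v-t'|^2$.*

- *(a) If $a_1\ge|a_2|$ and $x_1\le y_1$, then $L(y)\ge L(x)-\varepsilon$.*
- *(b) If $-a_1\ge|a_2|$ and $x_1\ge y_1$, then $L(y)\ge L(x)-\varepsilon$.*
- *(c) If $|a_2|>|a_1|$, then $L(x)\ne0$ and $|L(y)-L(x)|\le|x-y|\,|L(x)|/9$.*

*Proof.* (i) Assume $x_2\le y_2$, and let $t=t(y)$. Then $|y-t|^2<d(x)^2+\varepsilon\le|x-t|^2+\varepsilon$, that is, $\langle y-x,\frac{x+y}2-t\rangle<\varepsilon/2$. By (1),

$$(16-\sqrt2)(y_2-x_2)\le\sqrt2\,|x_1-y_1|+\varepsilon/2,$$

and the claim follows.

(ii) We have $L(v)=2\langle v-\frac{t+t'}2,a\rangle$, so $L(y)-L(x)=2\langle y-x,a\rangle$. In case (a), put $\Delta=y_1-x_1$. By (i), the difference is at least $2a_1\Delta-|a_2|(\Delta+\varepsilon)/5\ge-\varepsilon$. Case (b) is symmetric. In case (c), (1) gives $|L(x)|\ge2(16|a_2|-\sqrt2|a|)\ge18|a|>0$, while $|L(y)-L(x)|\le2|x-y||a|$. ∎

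**Lemma 3.** *A $3$-served subset of $Z_h$ meets at most two tiles of $Z_h$.*

*Proof.* Let $t$ be a sensor that $3$-serves the set, and let $x,z$ be the first and last users of the set. Take any $y\in Z_h$ between them, and apply Lemma 2(ii) with $t'=t(y)$. We have $L(x),L(z)\le3\varepsilon$. Comparing $y$ with $z$ in case (a), and with $x$ in cases (b) and (c), gives $L(y)\le4\varepsilon$. Hence

$$|y-t|^2=d(y)^2+L(y)<(h+5)\varepsilon.$$

So the whole interval from $x$ to $z$ is $5$-served. If the set met three tiles, this interval would contain an entire tile together with the next user. That contradicts the maximality of the tile. ∎

**Lemma 4.** *(i) For $s\in G$ and an integer $b\ge1$, the set $\{u\in Z_h:|u-s|^2\le(h+b)\varepsilon\}$ meets $O(b^3)$ tiles of $Z_h$.*

*(ii) For $\ell\ge\varepsilon$, a subset of $Z_h$ of diameter at most $\ell$ meets $O(\sqrt{\ell\alpha})$ tiles of $Z_h$.*

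*Proof.* By Lemma 3, it suffices to split each set into the stated number of $3$-served sets.

(i) Split the set into $O(b^3)$ classes, each of diameter at most $1/b$, on each of which $|u-s|^2$ varies by at most $\varepsilon$. For a user $u$ of a class, put $L_u(v)=|v-s|^2-|v-t(u)|^2$, so that $0\le L_u(u)\le b\varepsilon$.

By Lemma 2(ii), the inequality $L_u(v)\ge L_u(u)-\varepsilon$ holds for all $v$ in the class with $v_1\ge u_1$, or for all $v$ in the class with $v_1\le u_1$. Call $u$ *forward* in the first case. If $u$ is the first forward user of the class, then every forward user $v$ of the class satisfies

$$|v-t(u)|^2=|v-s|^2-L_u(v)\le|u-s|^2-L_u(u)+2\varepsilon=d(u)^2+2\varepsilon<(h+3)\varepsilon.$$

So the forward users are $3$-served. The remaining users are $3$-served in the same way, using the last of them.

(ii) For $x,y\in Z_h$, apply Lemma 2(ii) with $t=t(x)$ and $t'=t(y)$. Here $L(x)\le0\le L(y)$. This excludes case (c), because $|x-y|\le\sqrt2$. Therefore

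$$|a_2|\le|a_1|,\qquad 0\le L(y)\le2\langle y-x,a\rangle.\tag{3}$$

If $y_1-x_1\ge\varepsilon$, then $|y_2-x_2|\le(y_1-x_1)/5$ by Lemma 2(i), and (3) forces $t(y)_1\ge t(x)_1$.

Put $\mu=\sqrt{\ell\varepsilon}\ge\varepsilon$ and $\nu=\varepsilon/(2\mu)$. Give each user $u$ of the subset the label $(\lfloor u_1/\mu\rfloor,\lfloor t(u)_1/\nu\rfloor)$. If $x$ and $y$ have the same label, then (3) and Lemma 2(i) give $L(y)\le2\nu(\mu+\mu/5)<2\varepsilon$. Hence each label class is $3$-served.

By the monotonicity just proved, the labels with even first entry form a chain in the coordinatewise order. So do the labels with odd first entry. The number of labels is therefore $O(1+\ell/\mu+1/\nu)=O(\sqrt{\ell\alpha})$. ∎

We next replace disks by tiles. Call a user $u$ *close* to a sensor $s$ if $|u-s|\le2\rho(u)$. In that case $Q(u)$ forms a pair with the dyadic square of the same side containing $s$, and we let $T(u,s)$ be the tile of this pair containing $u$. Otherwise, let $T(u,s)=T(u,s')$, where $s'$ is a fixed nearest sensor of $u$.

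**Lemma 5.** *For every $s\in S$ and $r>0$, the distinct tiles $T(u,s)$ with $u\in U\cap B(s,r)$ have total weight $O(r^\alpha)$.*

*Proof.* First consider the users of $B(s,r)$ that are close to $s$. Fix a square $Q$ of side $\sigma$ such that $U_Q$ contains such users. Let $R\le\min\{r,80\sigma\}$ be their largest distance from $s$, and put $H=\lfloor\alpha R^2/\sigma^2\rfloor$. These users lie in layers $h\le H$ of a single pair. By Lemma 4(i) and (2), their tiles weigh at most

$$\sum_{h\le H}O\big((H+1-h)^3\big)\,q^{h-H}w_H=O(R^\alpha).$$

Only sides $\sigma\le r/20$ occur. For each side there are $O(1)$ such squares, since they all meet $B(s,80\sigma)$. Summing $\min\{r,80\sigma\}^\alpha$ over these sides gives $O(r^\alpha)$.

The other users of $B(s,r)$ have $\rho(u)<r/2$. Fix $Q$, and let $R\le\min\{r/2,40\sigma\}$ be the largest value of $\rho$ among these users in $U_Q$. By (2), each of their tiles weighs at most $2R^\alpha$. Each layer has $O(\sqrt\alpha)$ tiles by Lemma 4(ii), and the layer weights grow geometrically. Hence the at most $f$ pairs of $Q$ contribute

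$$O(\sqrt\alpha\,R^\alpha)=O\big(\sqrt\alpha\,(r/2)^{\alpha-2}\sigma^2\big).$$

Every point $v$ of an active square of side $\sigma$ has $18\sigma<\rho(v)<42\sigma$, so no point lies in more than two active squares. The squares under consideration lie in $B(s,2r)$, and so $\sum_Q\sigma^2=O(r^2)$. Their total contribution is $O(\sqrt\alpha\,2^{-\alpha}r^\alpha)=O(r^\alpha)$. ∎

## 3 Algorithms for $\alpha\ge2$

Our first algorithm chooses the association without seeing the scenarios. A user must balance two risks. A heavy tile is wasteful when the user appears alone, and short tiles are wasteful when many users appear together.

Let the *span* of a tile be the length of the smallest interval containing the first coordinates of its users, in the coordinates of its pair with $\sigma=1$. Define

$$\lambda(T)=\max\{\mathrm{span}(T),\alpha^{-1/2}\}\in[\alpha^{-1/2},\sqrt2].$$

> **Algorithm 1: Tile association**
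>
> **Input:** An instance of FA-SPC with $\alpha\ge2$.
> **Output:** An association $\varphi$ and a first-stage set $X$.
>
> - **Step 1.** Construct the pairs, their nonempty layers and their tiles.
> - **Step 2.** Let each user $u$ choose a tile $T\ni u$ minimizing $w(T)/\sqrt{\lambda(T)}$, and set $\varphi(u)=s(T)$.
> - **Step 3.** Compute the best $X$ for $\varphi$ as in Lemma 1.

There are at most $fn$ tiles, so the algorithm runs in polynomial time.

**Lemma 6.** *For every tile $Y$, the distinct tiles chosen by the users of $Y$ have total weight $O(\alpha^{1/4}w(Y))$.*

*Proof.* Let $Y\subseteq U_Q$ belong to a pair of $Q$, scale so that $\sigma=1$, and put $\ell=\lambda(Y)\ge\varepsilon$. By Lemma 2(i), $Y$ has diameter at most $2\ell$. Every tile meeting $Y$ belongs to one of the at most $f$ pairs of $Q$, so it suffices to consider one such pair.

Take a layer of this pair whose tiles have weight $\beta\,w(Y)$. If a user of $Y$ chooses a tile $T$ of this layer, then $T$ is at least as good as $Y$ in Step 2. Hence

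$$\lambda(T)\ge\beta^2\ell.$$

In particular, $\beta\le2\alpha^{1/4}$. Put $\beta_*=\alpha^{-1/4}\ell^{-1/2}\ge\alpha^{-1/4}/2$.

Suppose $\beta\le\beta_*$. By Lemma 4(ii), the layer contributes $O(\beta\sqrt{\ell\alpha})\,w(Y)$. By (2), all such layers together contribute $O(\beta_*\sqrt{\ell\alpha})\,w(Y)=O(\alpha^{1/4})\,w(Y)$.

Suppose $\beta>\beta_*$. Then $\beta^2\ell>\alpha^{-1/2}$, so each chosen tile has span at least $\beta^2\ell$. The intervals spanned by the tiles of one layer have disjoint interiors. Those of the chosen tiles meet the projection of $Y$, which lies in an interval of length $2\ell$. So at most $2+2/\beta^2$ tiles are chosen, and the layer contributes at most $(2\beta+2/\beta)\,w(Y)$. By (2), the sum over $\beta_*<\beta\le2\alpha^{1/4}$ is $O(\alpha^{1/4})\,w(Y)$. ∎

**Theorem 1.** *For $\alpha\ge2$, Algorithm 1 computes from $U$, $S$ and $\alpha$ alone an association of stretch $O(\alpha^{1/4})$, and returns a solution of value $O(\alpha^{1/4})\,OPT$. For every $\alpha\ge2$, some instance has loss at least $\alpha^{1/4}/3$.*

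*Proof.* For any $A\subseteq U$, the value $P_\varphi(A)$ is at most the total weight of the distinct tiles chosen by users of $A$. By Lemma 5, the set $U\cap B(s,r)$ is covered by tiles of total weight $O(r^\alpha)$. Applying Lemma 6 to each of them bounds the stretch, and Lemma 1 bounds the value.

For the lower bound, let $N=\lfloor\sqrt\alpha\rfloor$, and define $a\le1$ by $a^\alpha=N^{-1/2}$. Place users $u_1,\dots,u_N$ evenly on the unit circle. Place a sensor $o$ at the origin and a sensor $s_i$ at $(1+a)u_i$ for each $i$. The scenarios are $U$, with weight $1$, and the singletons, each with weight $N^{-1/2}$. Serving $U$ from $o$ and each singleton from its own sensor costs $2$.

If $u_{i'}$ is $l\le N/2$ steps from $u_i$ along the circle, then

$$|s_i-u_{i'}|^2=a^2+4(1+a)\sin^2\frac{\pi l}N\ge a^2\Big(1+\frac{16l^2}\alpha\Big).$$

By Bernoulli's inequality, $|s_i-u_{i'}|^\alpha\ge a^\alpha(1+8l^2)$. If $z\ge1$ users are associated with $s_i$, one of them has $l\ge(z-1)/2$. In scenario $U$, this sensor therefore pays at least $a^\alpha(1+2(z-1)^2)\ge zN^{-1/2}$.

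Each user associated with $o$ contributes $N^{-1/2}$ through its singleton scenario. Thus every association costs at least $\sqrt N$, and the loss is at least $\sqrt N/2\ge\alpha^{1/4}/3$. ∎

When the benchmark is $OPT_{\rm fix}$, the dependence on $\alpha$ disappears. Consider the following linear program over the tiles, where $[u\in U_0]$ is $1$ if $u\in U_0$ and $0$ otherwise.

$$
\begin{aligned}
\min\quad&\sum_Tw(T)\Big(c_0x_T+\sum_{j=1}^kp_jc_jy_{T,j}\Big)&&\text{(LP)}\\
\text{s.t.}\quad&\sum_{T\ni u}\big(z_{u,T}+[u\in U_0]\,x_T\big)\ge1,&&\forall u\in U,\\
&z_{u,T}\le y_{T,j},&&\forall j,\ \forall T,\ \forall u\in T\cap U_j,\\
&x,y,z\ge0.
\end{aligned}
$$

Its objective coefficients may be rounded up to powers of two at the cost of a factor $2$.

**Theorem 2.** *There is a deterministic polynomial-time algorithm for FA-SPC with $\alpha\ge2$ whose approximation ratio is an absolute constant.*

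*Proof.* Let $(\varphi^*,X^*)$ be optimal, and write $T_u=T(u,\varphi^*(u))$. For $u\in X^*$, set $x_{T_u}=1$. For $u\notin X^*$, set $z_{u,T_u}=1$, and set $y_{T_u,j}=1$ whenever $u\in U_j$. Set all other variables to $0$.

This solution is feasible. Applying Lemma 5 to each sensor, in the first stage and in each scenario, shows that its value is $O(OPT_{\rm fix})$.

Now solve (LP) and use threshold rounding [15]. The covering constraint of a user $u$ has at most $2f$ terms, so one of them is at least $1/(2f)$. Let $T$ be the tile of this term, and set $\varphi(u)=s(T)$. Put $u$ into $X$ if the term is $[u\in U_0]\,x_T$. Then $X\subseteq U_0$ and

$$P_\varphi(X)\le2f\sum_Tw(T)x_T,\qquad P_\varphi(U_j\setminus X)\le2f\sum_Tw(T)y_{T,j}\quad\text{for all }j.$$

The resulting value is at most $2f$ times the optimum of (LP). ∎

## 4 Algorithm and Hardness for $1\le\alpha<2$

In this section $\alpha\in[1,2)$ is fixed, and hidden constants may depend on $\alpha$ only. Put

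$$\theta=\alpha/2,\qquad K=n^{(2-\alpha)/(4-\alpha)},\qquad\text{so that}\quad K^{2-\theta}=n^{1-\theta}.$$

> **Algorithm 2: Grid association**
>
> **Input:** An instance of FA-SPC with $1\le\alpha<2$.
> **Output:** An association $\varphi$ and a first-stage set $X$.
>
> - **Step 1.** Let the *level* of $u$ be the power of two $\sigma$ with $\sigma\le\rho(u)<2\sigma$. Put $\Lambda=K^{1/\alpha}$, and group the users of level $\sigma$ by the cells of a grid of side $\Lambda\sigma$.
> - **Step 2.** If a group has at least $K$ users, associate all of them with a nearest sensor of one member. Otherwise, associate each member with its own nearest sensor.
> - **Step 3.** Compute the best $X$ for $\varphi$ as in Lemma 1.

**Theorem 3.** *For fixed $1\le\alpha<2$, Algorithm 2 computes from $U$, $S$ and $\alpha$ alone an association of stretch $O(K)$, and returns a solution of value $O(K)\,OPT$. For every $n$, some instance with $n$ users has loss $\Omega(K)$.*

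*Proof.* A group $A$ of level $\sigma$ satisfies $P_\varphi(A)=O(\min\{K,|A|\}\sigma^\alpha)$. A disk $B(s,r)$ contains only users of levels $\sigma\le r$, and it meets $O(1+r^2/(\Lambda\sigma)^2)$ groups of level $\sigma$.

Each level with $\Lambda\sigma\ge r$ contributes $O(K\sigma^\alpha)$, for a total of $O(Kr^\alpha)$. Each other level contributes

$$O\big(\min\{n\sigma^\alpha,\ r^2(\Lambda\sigma)^{\alpha-2}\}\big).$$

The first expression increases geometrically with the level, and the second decreases geometrically. They agree at $\sigma^2=r^2\Lambda^{\alpha-2}/n$, where their value is $(n/K)^{1-\theta}r^\alpha=Kr^\alpha$. Hence the stretch is $O(K)$, and Lemma 1 bounds the value.

For the lower bound we may assume that $n=M^2$ is large, since users that appear in no scenario can be added freely. Place the users at $\{1,\dots,M\}^2$. Place a sensor at distance $a$ to the right of each user, where $a^\alpha=Kn^{\theta-1}$. For large $n$ we have $a\le1/4$.

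The scenarios are $U$, with weight $n^{-\theta}$, and the singletons, each with weight $1/(Kn^\theta)$. Serving $U$ by one disk and each singleton by its own sensor costs $O(1)$.

Fix an association and a sensor with $z\ge1$ users. If $z=1$, the sensor contributes at least $n^{-\theta}a^\alpha=K/n$ through scenario $U$. If $z\ge2$, at least half of its users are at distance at least $\sqrt z/10$ from it. It then contributes

$$\Omega\Big(\frac{z^\theta}{n^\theta}+\frac{z^{1+\theta}}{Kn^\theta}\Big)=\Omega\big(zn^{-\theta}K^{\theta-1}\big)=\Omega(zK/n),$$

where we use the first term if $z\le K$ and the second otherwise. Summing over the sensors gives $\Omega(K)$. ∎

For hardness we use a result of Guruswami, Sachdeva and Saket [16]. For every fixed $g\ge4$ and $\delta>0$, minimum vertex cover in $g$-uniform $g$-partite hypergraphs, with the partition given, is NP-hard to approximate within $g/2-1+1/(2g)-\delta$. Vertex weights, if present, can be removed by rounding them and duplicating vertices.

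Our reduction represents each part by a band of distance scales. A user stands for an edge, and its distance to its sensor selects the vertex that covers the edge.

**Theorem 4.** *For every fixed $1\le\alpha<2$, it is NP-hard to approximate FA-SPC within any constant factor, even when $c_0=c_1=\dots=c_k$.*

*Proof.* Let $(V,E)$ be such a hypergraph, with parts $V_1,\dots,V_g$ and minimum cover size $\tau\ge1$. Hidden constants below do not depend on $g$.

*Construction.* Put $\kappa=2-\alpha$, and let $b$ be the least even integer with $2^{\kappa b/2}\ge g|V|$. Define

$$I_i=\{(i-1)b,\dots,ib-1\},\qquad\mu_i=(i-1)b+b/2,\qquad M=2^{gb-1}.$$

For each *site* $x\in\{0,\dots,M-1\}^2$, place a sensor at $4x+(2,0)$. For each $e\in E$, place a user $(e,x)$ within distance $1/2$ of $4x$, using distinct points. All distances between users and sensors lie in $[1,8M)$.

For each $v\in V_i$, $t\in I_i$ and $z\in\{0,\dots,2^t-1\}^2$, create the scenario

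$$U_{v,t,z}=\{(e,x):v\in e,\ x\equiv z\pmod{2^t}\}$$

with weight $2^{-\alpha t}/M^2$. The weights may be rounded to powers of two. For fixed $g$ and $\alpha$, the instance has polynomial size.

*From a cover to an association.* Let $C$ be a cover of size $\tau$. For each edge $e$, choose $i$ such that the vertex of $e$ in $V_i$ belongs to $C$. Put $\mu=\mu_i$, and associate $(e,x)$ with the sensor of the site $2^\mu\lfloor x/2^\mu\rfloor$. This sensor is at distance $O(2^\mu)$ from the user.

In scenario $U_{v,t,z}$, the users with a given value of $\mu$ use at most $M^2/4^{\max\{t,\mu\}}$ sensors. Summed over the $4^t$ values of $z$, their weighted cost is

$$O\big(4^{t-\max\{t,\mu\}}2^{\alpha(\mu-t)}\big)=O\big(2^{-\kappa|t-\mu|}\big),$$

because $0<\kappa\le\alpha$.

Fix $v\in V_i$ and sum over $t\in I_i$. The value $\mu=\mu_i$ contributes $O(1)$, and it occurs only if $v\in C$. Every other value of $\mu$ is at distance at least $b/2$ from $I_i$, so these values together contribute $O(g2^{-\kappa b/2})=O(1/|V|)$. The total cost is therefore $O(\tau+1)=O(\tau)$.

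*From an association to a cover.* Let $\varphi$ be any association. For a user $(e,x)$ at distance $R$ from its sensor, put $t(e,x)=\min\{gb-1,\lfloor\log_2R\rfloor\}$. Then $2^{t(e,x)}\le R<2^{t(e,x)+3}$. For each site $x$, define

$$C_x=\bigcup_{i=1}^g\{v\in V_i:\ t(e,x)\in I_i\text{ for some }e\ni v\}.$$

Every edge has a vertex in every part, so $C_x$ is a vertex cover.

For $v\in V_i$ and $t\in I_i$, let $N(v,t)$ be the number of sites $x$ such that $t(e,x)=t$ for some $e\ni v$. Consider those sites counted by $N(v,t)$ that are congruent to $z$ modulo $2^t$. In scenario $U_{v,t,z}$, each of them requires a sensor of radius at least $2^t$ within distance $O(2^t)$ of $4x$. These sites are at mutual distance at least $2^t$, so one sensor accounts for only $O(1)$ of them.

Summing over $z$ gives a weighted cost of $\Omega(N(v,t)/M^2)$. The cost of $\varphi$ is thus at least

$$\Omega\Big(\frac1{M^2}\sum_{v,t}N(v,t)\Big)\ge\Omega\Big(\frac1{M^2}\sum_x|C_x|\Big)\ge\Omega\big(\min_x|C_x|\big).$$

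Consequently, an $A$-approximation for FA-SPC yields an $O(A)$-approximation for vertex cover for every fixed $g$, by returning the smallest $C_x$. Choosing $g$ large enough in terms of $A$ and $\alpha$ proves the theorem. ∎

## 5 Conclusions

We determined, up to constant factors, the worst-case cost of forbidding handovers in stochastic power cover on the plane. It is $\Theta(\alpha^{1/4})$ for $\alpha\ge2$ and $\Theta(n^{(2-\alpha)/(4-\alpha)})$ for fixed $1\le\alpha<2$. Unless P = NP, the same threshold separates the exponents for which the best fixed association has a constant-factor approximation from those for which it has none. Since our stretch bounds hold for all sets of users at once, one association serves every distribution of scenarios.

The constants for $\alpha\ge2$ are large, and we have not tried to reduce them. It remains open how the loss depends on $\alpha$ in higher dimensions, where the users of a layer no longer lie along a curve. The exact approximability of FA-SPC for $\alpha<2$ is also open.
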